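# A Sharp Threshold for Generic Identification of Propensity Weights when Every Covariate Is Misclassified in Both the Cohort and the Reference Survey

Claude

*Autonomous unpublished manuscript*

**Abstract**

Propensity weights for a volunteer cohort are generally inconsistent when the covariates that drive participation are recorded with error. We determine when valid weights can be recovered if every covariate is categorical, measured once, and misclassified at unknown rates that may differ between the cohort and the reference survey. Given the true covariates, the errors are assumed independent of each other and of the outcome, with invertible misclassification matrices. Participation follows a hierarchical log-linear model, as in adjusted logistic propensity weighting. Let $\nu$ be the residual degrees of freedom of that model and $e$ the number of unknown misclassification probabilities. For tables with enough cells, we prove that the population mean is globally identified at almost all parameter values if $\nu>e$, and at almost none if $\nu<e$. With ten or more covariates, each having $k\ge3$ categories, the participation model need only exclude the highest-order interaction. With $J\ge13$ binary covariates, it can contain all interactions up to order $J-3$, but not all up to order $J-2$. For a given identified model, we obtain a pseudo-weighted estimator that is asymptotically normal at almost all parameter values under standard design conditions, together with a linearization variance estimator.

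## 1. INTRODUCTION

Volunteer cohorts are commonly weighted to a target population with the help of a probability survey. [1-3] The analyst compares the covariates of the two samples, estimates participation rates, and uses their inverses as pseudo-weights. This attributes every systematic difference between the samples to selection. It also assumes that the recorded covariates are the ones on which selection acts.

Measurement error undermines both assumptions. Adjusting for a misclassified covariate leaves residual bias, [4] and a difference between questionnaires can be mistaken for selection. The example of Wang, Valliant and Li [1] illustrates the concern. Their two samples represent nearly the same population when each carries its own design weights. Yet their Table 2 reports excellent or very good health for 62.0% of one weighted sample and 51.6% of the other. Established corrections need known error rates, validation data, repeated measurements, or correctly measured variables with special roles. These are often unavailable.

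In this paper, we show that the participation model can itself supply the missing information. The adjusted logistic propensity (ALP) method [1] takes the logarithm of the participation rate to be linear in the covariates. For categorical covariates this is a log-linear model, and each omitted interaction restricts the relation between the two samples. We allow every covariate to be misclassified differently in each sample, with errors that are independent across covariates and unrelated to the outcome. Neither the covariate distribution nor the outcome regression is modeled.

Our main result is a threshold that holds for sufficiently large tables, outside parameter sets of Lebesgue measure zero. The mean is identified if the omitted degrees of freedom outnumber the unknown error probabilities, and it is not identified if they are fewer. The case of equality is left open. The number of error probabilities grows only linearly with the number of covariates, so the participation model can be almost saturated. Under a further inequality, the analyst need not know which of the permitted interactions are present. The resulting weights are the same for every outcome, and we give a design-based estimator of them.

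## 2. METHODS

### 2.1. Basic setting

The target is the mean $\mu=N^{-1}\sum_{i=1}^N y_i$ of a finite population. Unit $i$ has unobserved true covariates
$$x_i\in\mathcal X=\prod_{j=1}^J\{1,\dots,k_j\},\qquad k_j\ge2.$$
Write $m=\prod_jk_j$ for the number of cells and $k=\max_jk_j$. The cohort $s_c$ records $y_i$ and a measurement $u_i\in\mathcal X$. An independent probability sample $s_p$, with design weights $d_i$, records a measurement $v_i\in\mathcal X$. The samples are not linked. We make three assumptions.

**A1.** Units join the cohort independently, with probabilities $\pi(x_i)>0$ that depend only on their true covariates.

**A2.** Given the population and the samples, all recorded covariates are independent, with
$$\Pr(u_{ij}=\alpha)=K_j(\alpha,x_{ij}),\qquad \Pr(v_{ij}=\alpha)=L_j(\alpha,x_{ij}).$$

**A3.** Each matrix $K_j$ and $L_j$ is invertible, and every nontrivial permutation of its columns lowers its trace.

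The trace condition fixes the category labels. For a binary covariate, A3 says that sensitivity plus specificity exceeds one.

Some matrices may be known, and some pairs $K_j,L_j$ may be known to be equal. Let $e>0$ be the sum of $k_j(k_j-1)$ over the distinct unknown matrices. When nothing is known,
$$e=2\sum_jk_j(k_j-1).$$

We regard functions on $\mathcal X$ as vectors. Products, ratios and logarithms of vectors are entrywise. The matrix $D_a$ is diagonal with diagonal $a$, and $1_x$ is the indicator of $x$. Put $K=\bigotimes_jK_j$ and $L=\bigotimes_jL_j$. Let $T(x)>0$ be the population proportion in cell $x$, and let $Y(x)=N^{-1}\sum_{i:x_i=x}y_i$. The sample tables
$$\hat P=\frac1N\sum_{i\in s_c}1_{u_i},\qquad \hat P^y=\frac1N\sum_{i\in s_c}y_i1_{u_i},\qquad \hat Q=\frac1N\sum_{i\in s_p}d_i1_{v_i}$$
have expectations
$$P=KD_\pi T,\qquad P^y=KD_\pi Y,\qquad Q=LT. \tag{2.1.1}$$
A quantity is *identified* if these three expected tables determine it within the assumed model.

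The participation model is $\log\pi\in\mathcal L$, where $\mathcal L$ is a hierarchical log-linear model containing all main effects. Thus $\mathcal L$ consists of sums of functions of $(x_j)_{j\in S}$, where $S$ ranges over a list that contains all singletons and is closed under taking subsets. Its residual degrees of freedom are
$$\nu=m-\dim\mathcal L=\sum_{S\text{ not listed}}\ \prod_{j\in S}(k_j-1). \tag{2.1.2}$$
Two distinct covariates *interact* if their pair is listed.

For a given $j$, write $x=(\alpha,z)$, where $\alpha=x_j$ and $z$ holds the other covariates. We call $\pi$ *regular for* $\mathcal L$ if $\log\pi\in\mathcal L$ and, for every $j$ and $\alpha\ne\beta$,
$$\frac{\pi(\alpha,z)}{\pi(\beta,z)}\ne\frac{\pi(\alpha,z')}{\pi(\beta,z')} \tag{2.1.3}$$
whenever $z$ and $z'$ differ in a covariate that interacts with $j$. This excludes only finitely many hyperplanes of $\mathcal L$. For a main-effects model it excludes nothing.

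### 2.2. Existing methods

#### 2.2.1 Propensity weighting

The ALP method [1] estimates a log-linear participation rate by logistic regression on the stacked samples. The method of Chen, Li and Wu (CLW) [2] estimates a logit-linear rate. Both treat $K$ and $L$ as identity matrices. Under A2, enlarging the fitted model does not remove their bias. A saturated fit based on the recorded covariates targets the weights $Q/P$, and $\sum_uQ(u)P^y(u)/P(u)$ generally differs from $\mu$.

#### 2.2.2 Corrections for measurement error

When the error distribution is known, valid weights [5] and adjustment formulas [6,7] are available. Unknown errors can be handled with several measurements or proxies of each latent variable. [8-10] In one sample with an unrestricted table of binary latent variables, generic identification requires at least two measurements per variable. [11] Recent work on nonprobability samples corrects errors in the response or in a group indicator, using additional information. [12,13]

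The closest statistical result is that of Carroll, Chen and Hu, [14] who identify a regression from two samples in which a covariate has different unknown errors. They use a response that is observed in both samples and has the same conditional distribution in each. In our setting, no variable common to the samples need be correctly measured or excluded from the participation model.

For a main-effects model, uniqueness of the transformation defined in (2.3.1) below follows if no nontrivial Kronecker product of invertible matrices fixes the table. Gour, Kraus and Wallach [15] and Sauerwein et al [16] established this property for generic complex arrays with sufficiently many factors of equal size. Interactions remove the group structure on which that work relies. Sauerwein et al also point out that counting equations and unknowns can give the wrong answer, as it does for four binary factors.

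### 2.3. Identification of pseudo-weights under misclassification

Define
$$G=LD_\pi^{-1}K^{-1},\qquad w=G^\top\mathbf 1. \tag{2.3.1}$$
Because the columns of $L$ sum to one, (2.1.1) gives
$$Q=GP,\qquad w^\top P=1,\qquad w^\top P^y=\mu. \tag{2.3.2}$$
The weight $w(u)$ has conditional expectation $1/\pi(x)$ given $x$. It is the weight that McCaffrey, Lockwood and Setodji [5] would use if $K$ and $\pi$ were known. We ask whether $Q=GP$ determines it.

A *candidate* is a triple $(K',L',\pi')$ with $\log\pi'\in\mathcal L$, whose matrices have unit column sums and satisfy A3 and any known restrictions. A candidate is a *solution* if $K'^{-1}P>0$ and $G'P=Q$. We say that $G$ is *identified* if every solution has $G'=G$. The mean of every outcome is then identified. Candidates are allowed to have negative matrix entries and rates above one, which only strengthens this conclusion.

**Theorem 1.** Identification threshold (see Appendix C)

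Assume A1–A3 and the participation model $\mathcal L$.

(a) Suppose that $\nu>e$ and
$$m(1-e/\nu)>8k(k+1)e. \tag{2.3.3}$$
For every $\pi$ regular for $\mathcal L$, almost every $T$, and all $K$ and $L$, the matrix $G$ is identified. So are $K_j$ and $L_j$ for every covariate $j$ that interacts with another.

(b) Suppose that $\nu<e$ and $m>8k(k+1)e$. For almost all values of $T$, $\pi$, the unknown matrices, and the cell prevalences $Y/T$ of a binary outcome, the values of $\mu$ compatible with $(P,P^y,Q)$ contain an interval of positive length. They are attained with all probabilities in $[0,1]$.

If $m>8k(k+1)e(e+1)$, then (2.3.3) follows from $\nu>e$. For such tables, Theorem 1 decides generic identification in every hierarchical model with $\nu\ne e$.

Theorem 1 requires the listed two-way interactions to be present. The next result allows the analyst to use one large model without knowing which smaller model is true.

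**Theorem 2.** Identification when the interactions are unknown (see Appendix C)

Assume A1–A3. Suppose that $\mathcal L$ has $\nu>2ke$ and
$$m(1-2ke/\nu)>8k^2e. \tag{2.3.4}$$
Let $\pi$ be regular for any hierarchical submodel $\mathcal L_0\subseteq\mathcal L$ containing all main effects. For almost every $T$ and all $K$ and $L$, the matrix $G$ is identified among the candidates of the larger model $\mathcal L$.

**Corollary.** Suppose that all $2J$ matrices are unknown and unrelated. Call a model *generically identifying* if $\mu$ is identified at almost all of its parameter values.

(i) With $J\ge13$ binary covariates, the model with all interactions up to order $h\ge1$ is generically identifying if and only if $h\le J-3$.

(ii) With $J\ge10$ covariates, each having $k\ge3$ categories, a hierarchical model containing all main effects is generically identifying if and only if it is not saturated. For each unsaturated model, identification persists when the analyst assumes only that the $J$-way interaction is absent.

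The main difficulty is to exclude solutions far from the truth when the participation model has almost $m$ parameters. We show that a false solution on an open set of populations would make a certain sum of logarithms stationary on a manifold of small codimension. Its Hessian would then have small rank. This forces the false solution to mix categories in very few strata, which contradicts the product structure of the errors.

### 2.4. The logit link and marginal tables

Smaller models admit a simpler argument. It covers the CLW model, and it shows that the main-effects ALP model does not need the full survey table. Let $H_2$ map a table to its two-way margins, and put
$$q_j=1+\sum_{l\ne j}(k_l-1)+\sum_{l<l',\ l,l'\ne j}(k_l-1)(k_{l'}-1).$$

**Theorem 3.** Two results for smaller models (see Appendix D)

Assume A1–A3.

(a) Replace the participation model, for both the truth and the candidates, by $\operatorname{logit}\pi\in\mathcal L$. If $\dim\mathcal L+e\le m/k-k$, then $G$ is identified for almost every $(\pi,T)$ and all $K$ and $L$.

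(b) Under the log-linear main-effects model, suppose that $\min_jq_j>1+\sum_j(k_j^2-1)$. For every $(K,L,\pi)$ and almost every $T$, each candidate with $H_2G'P=H_2Q$ has $G'^\top\mathbf 1=w$.

### 2.5. Estimation and variance estimation

Consider a log-linear model, with candidates indexed by $\theta$. Let $H=I$, or let $H=H_2$ in the setting of Theorem 3(b). The estimator is obtained in three steps.

Step 1: Compute the cohort table $\hat P$ and the design-weighted survey totals $H\hat Q$.

Step 2: Find a candidate $\hat\theta$ minimizing $\|H\hat Q-HG_\theta\hat P\|^2$. When $H=I$, impose $K_\theta^{-1}\hat P>0$.

Step 3: Put $\hat w=G_{\hat\theta}^\top\mathbf 1$ and
$$\hat\mu=\frac{\sum_{i\in s_c}\hat w(u_i)y_i}{\sum_{i\in s_c}\hat w(u_i)}. \tag{2.5.1}$$

The intercept absorbs any rescaling of either sample, so $N$ need not be known. This also allows the theory to cover participation rates $f_N\pi(x_i)$ with $f_N\to0$.

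To express the variance, keep the definitions (2.1.1) and (2.3.1) without the factor $f_N$, and set
$$\boldsymbol b^\top=(P^y-\mu P)^\top\frac{\partial w_\theta}{\partial\theta^\top}\left\{\frac{\partial(HG_\theta P)}{\partial\theta^\top}\right\}^{+},\qquad \ell_i=w(u_i)(y_i-\mu)-\boldsymbol b^\top HG1_{u_i}.$$
Here $+$ denotes the Moore–Penrose inverse, and derivatives are taken at the true $\theta$ and the limiting table. Let $\delta_i$ indicate participation.

**Theorem 4.** Consistency and asymptotic normality (see Appendix E)

Assume A1–A3 and conditions C1–C3 of Appendix A. Suppose that $H=I$ and the model satisfies (2.3.3) or (2.3.4), or that $H=H_2$ and Theorem 3(b) applies. For almost all values of $\pi$ in the fitted model, the unknown matrices, and the limiting table $T$,
$$\hat\mu-\mu=O_p\big(n_c^{-1/2}+n_p^{-1/2}\big),\qquad V^{-1/2}(\hat\mu-\mu)\xrightarrow{d}N(0,1),$$
where $n_c$ and $n_p$ are the expected sample sizes and
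$$V=(Nf_N)^{-2}\sum_{i=1}^N\operatorname{Var}(\delta_i\ell_i)+n_p^{-1}\boldsymbol b^\top\Sigma_p\boldsymbol b. \tag{2.5.2}$$
The matrix $\Sigma_p$ is the asymptotic covariance of the survey totals given in C2.

For variance estimation we follow Demnati and Rao. [17] Let $\hat a_i$ be the derivative of $\hat\mu$ with respect to the multiplicity of cohort record $i$, and let $\hat{\boldsymbol b}$ be its derivative with respect to $H\hat Q$. Put
$$\hat V=\sum_{i\in s_c}\hat a_i^2+n_p^{-1}\hat{\boldsymbol b}^\top\hat\Sigma_p\hat{\boldsymbol b}. \tag{2.5.3}$$
Under the conditions of Theorem 4, $\hat V/V\to1$ in probability if $f_N\to0$. Otherwise $\hat V$ is asymptotically conservative, because it omits a finite population correction.

## 3. NUMERICAL ILLUSTRATION

An exact calculation shows the source of the information. The table is too small for Theorem 1, so we suppose that the analyst knows which covariate affects participation.

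Let $x\in\{-1,1\}^3$, and take
$$T(x)=\tfrac18(1+\kappa x_1x_2x_3),\qquad \pi(x)\propto1+\beta x_3,\qquad y=x_3,$$
with $0<\kappa,\beta<1$. Then $\mu=0$, while the cohort mean tends to $\beta$. In both samples, each covariate is reversed with probability $(1-a)/2$, where $0<a<1$.

By symmetry, main-effects ALP reduces in the limit to poststratification on the third recorded covariate. Its limit is
$$\frac12\left(\frac{\beta+a}{1+a\beta}+\frac{\beta-a}{1-a\beta}\right)=\frac{\beta(1-a^2)}{1-a^2\beta^2}.$$
For $\beta=0.5$ and a 10% error rate this equals 0.214, so 43% of the selection bias remains.

The first two covariates are independent in the population, and independent errors preserve that independence. Selection on $x_3$ makes them dependent, as in Berkson's bias. [18] In the cohort, the weights $1-cu_3$ give
$$E\{(1-cu_3)u_1u_2\}=a^2\kappa(\beta-ca),\qquad E\{(1-cu_3)y\}=\beta-ca.$$
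The value of $c$ that removes the induced association also removes all of the bias. It is the observable ratio $E(u_1u_2)/E(u_1u_2u_3)$.

## 4. AN EPIDEMIOLOGIC EXAMPLE

We check the numerical conditions for the covariates of the mortality example in Wang, Valliant and Li, [1] without reanalyzing their data. We use the categories in their Table 2 and Appendix D and omit household income. This leaves eleven covariates.

| Categories | Covariates |
|---|---|
| 4 | Age group, race/ethnicity, region, body mass index |
| 3 | Education, poverty, health status, marital status, smoking |
| 2 | Sex, chewing tobacco |

There are $m=248{,}832$ cells. If all 22 misclassification matrices are unknown, then $e=164$. Excluding only the eleven-way interaction gives $\nu=3^4\cdot2^5=2{,}592$, and (2.3.4) reads $122{,}880>20{,}992$. Theorem 2 therefore applies to a participation model with 246,240 coefficients.

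Samples of about 20,000 cannot support so large a model. For the main-effects model, Theorem 3(b) applies because $\min_jq_j=218>107$. In that model, 284 linearly independent survey totals generically determine the weights.

## 5. DISCUSSION

Under A1–A3, unknown misclassification of every covariate need not prevent population inference from a volunteer cohort. In large tables, generic identification is governed by the comparison of $\nu$ with $e$. The restriction needed on participation is much weaker than the main-effects models commonly fitted.

The proofs of Theorems 1(a) and 2 do not use $\pi\le1$, so they also apply to observational studies with a logistic propensity score. Let $T$ be the true covariate table of the treated and let $\pi$ be the odds of being untreated. Then $G$ transports the untreated to the treated, and $G^{-1}$ does the reverse. If treatment is ignorable given the true covariates, the average treatment effect is generically identified under the same conditions. The error rates may differ between the treatment groups.

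The results have several limitations. Some exceptional set is unavoidable. For example, with independent covariates and main-effects selection, there are no induced associations to use. Precision can be poor near such populations. Our theorems do not say whether a particular low-dimensional family of population tables avoids the exceptional set.

Assumption A2 is substantive. Covariates with dependent errors can be merged, but this increases $e$ and $k$. Determinants of participation for which there is no measurement at all are outside A1.

Finally, Theorem 4 is a pointwise result for a fixed table, and it does not cover a true rate lying in a proper submodel of the fitted model. The minimization in Step 2 is nonconvex, and the weights may be negative. Computation and finite-sample performance remain to be studied.

**REFERENCE**

1. Wang L, Valliant R, Li Y. Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. Statistics in Medicine. 2021;40:5237-50.
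2. Chen Y, Li P, Wu C. Doubly robust inference with nonprobability survey samples. Journal of the American Statistical Association. 2020;115:2011-21.
3. Elliott MR, Valliant R. Inference for nonprobability samples. Statistical Science. 2017;32:249-64.
4. Greenland S. The effect of misclassification in the presence of covariates. American Journal of Epidemiology. 1980;112:564-9.
5. McCaffrey DF, Lockwood JR, Setodji CM. Inverse probability weighting with error-prone covariates. Biometrika. 2013;100:671-80.
6. Kuroki M, Pearl J. Measurement bias and effect restoration in causal inference. Biometrika. 2014;101:423-37.
7. Vollmer S, Pfister N, Weichwald S. Identifying causal effects using a single proxy variable. arXiv:2604.09135; 2026.
8. Hui SL, Walter SD. Estimating the error rates of diagnostic tests. Biometrics. 1980;36:167-71.
9. Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics. 2009;37:3099-132.
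10. Miao W, Geng Z, Tchetgen Tchetgen EJ. Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika. 2018;105:987-93.
11. Gu Y. Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403; 2022.
12. Sen A, Lahiri P. Improving measurement error and representativeness in nonprobability surveys. arXiv:2410.18282; 2024.
13. Dharma C, Smith PM, Salway T, Gesink D, Escobar M, Landsman V. A two-step approach to simultaneously correct for selection and misclassification bias in nonprobability samples from hard-to-reach populations. American Journal of Epidemiology. 2025;194:3267-72.
14. Carroll RJ, Chen X, Hu Y. Identification and estimation of nonlinear models using two samples with nonclassical measurement errors. Journal of Nonparametric Statistics. 2010;22:379-99.
15. Gour G, Kraus B, Wallach NR. Almost all multipartite qubit quantum states have trivial stabilizer. Journal of Mathematical Physics. 2017;58:092204.
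16. Sauerwein D, Wallach NR, Gour G, Kraus B. Transformations among pure multipartite entangled states via local operations are almost never possible. Physical Review X. 2018;8:031020.
17. Demnati A, Rao JNK. Linearization variance estimators for survey data. Survey Methodology. 2004;30:17-26.
18. Berkson J. Limitations of the application of fourfold table analysis to hospital data. Biometrics Bulletin. 1946;2:47-53.
19. Bochnak J, Coste M, Roy M-F. Real Algebraic Geometry. Berlin: Springer; 1998.

# Supporting Document

## A. Regularity Conditions

These conditions are used only for Theorem 4.

**C1** The cells, $\pi$, $K$ and $L$ are fixed as $N\to\infty$. The population tables satisfy $T_N\to T>0$, and $N^{-1}\sum_iy_i^4=O(1)$. The participation rates are $f_N\pi(x_i)\le1$, with $Nf_N\to\infty$.

**C2** Under the survey design and the measurement errors, $n_p\to\infty$ and $n_p^{1/2}(H\hat Q-HLT_N)$ converges in distribution to $N(0,\Sigma_p)$. A consistent estimator $\hat\Sigma_p$ is available.

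**C3** The variance (2.5.2) satisfies $V\ge c(n_c^{-1}+n_p^{-1})$ for some $c>0$.

## B. Preliminary Lemmas

We use the following standard facts about semialgebraic sets. [19]

* Their projections and closures are semialgebraic, and taking the closure preserves dimension.
* A semialgebraic subset of Euclidean space is null unless it has interior.
* Outside a subset of smaller dimension, a semialgebraic set is locally a smooth manifold of its own dimension.
* A semialgebraic family of nonempty sets admits a semialgebraic selection. A semialgebraic map on an open set is smooth on a dense open subset.

The identification conditions are invariant under rescaling $T$, so we let $T$ range over the positive orthant. Put $W=\mathcal L^\perp$, which has dimension $\nu$. Call a matrix row *mixed* if it has at least two nonzero entries. An invertible matrix with no mixed row is *monomial*, that is, a diagonal matrix times a permutation matrix.

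**Lemma 1.** Let $\Gamma(\xi)$ be a matrix with $m$ columns that depends smoothly on a point $\xi$ of an $r$-dimensional manifold. The union of the kernels of those $\Gamma(\xi)$ with rank greater than $r$ is null in $\mathbb R^m$.

*Proof.* Near such a $\xi$, choose $r+1$ independent rows. The pairs $(\xi,T)$ for which these rows annihilate $T$ form a manifold of dimension $m-1$. Its projection to $\mathbb R^m$ is null. Countably many neighborhoods suffice. ∎

**Lemma 2.** For $F\subseteq\mathcal X$, the elements of $W$ that vanish on $F$ form a subspace of codimension at least $\nu|F|/m$ in $W$.

*Proof.* Relabelings of the categories preserve $W$ and act transitively on the cells. The orthogonal projection $\Pi$ onto $W$ therefore has constant diagonal $\nu/m$. The codimension in question is the rank of the principal submatrix $\Pi[F,F]$. Its eigenvalues lie in $[0,1]$, so its rank is at least its trace. ∎

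For an invertible matrix $C$ and a vector $g$, define
$$\varphi_{C,g}(t)=g^\top\{\log(Ct)-\log t\}\qquad\text{on }\{t:t>0,\ Ct>0\}.$$

**Lemma 3.** Suppose that $\nabla\varphi_{C,g}$ vanishes on a nonempty smooth manifold of codimension $r$. Let $Z$ be diagonal, and let $U$ be a subset of the support of $g$. For both $X=C^{-1}ZC$ and $X=CZC^{-1}$, the submatrix $X[U,U^c]$ has rank at most $2r$.

*Proof.* First take $X=C^{-1}ZC$. The Hessian of $\varphi_{C,g}$ is
$$\mathcal H=D_{g/t^2}-C^\top D_{g/(Ct)^2}C.$$
On the manifold it annihilates the tangent space, so its rank is at most $r$.

For diagonal $\Delta$, put $S(\Delta)=X^\top\Delta-\Delta X$. Diagonal matrices commute, so $X^\top C^\top\Delta C=C^\top\Delta CX$. Hence
$$S(D_{g/t^2})=X^\top\mathcal H-\mathcal HX,$$
and this matrix has rank at most $2r$ on the manifold.

The projection of the manifold onto some $m-r$ coordinates has interior. Changing the other $r$ coordinates of $t$ changes $S(D_{g/t^2})$ by a matrix of rank at most $2r$. Thus $\operatorname{rank}S(D_{g/t^2})\le4r$ on an open set of $t$.

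The corresponding matrices $D_{g/t^2}$ fill an open subset of the diagonal matrices that vanish outside the support of $g$. Minors are polynomials, so $\operatorname{rank}S(\Delta)\le4r$ for all such diagonal matrices. Take the diagonal of $\Delta$ to be the indicator of $U$. Then
$$S(\Delta)=\begin{pmatrix}*&-X[U,U^c]\\X[U,U^c]^\top&0\end{pmatrix},$$
which has rank at least $2\operatorname{rank}X[U,U^c]$.

The case $X=CZC^{-1}$ follows from $\varphi_{C^{-1},g}(Ct)=-\varphi_{C,g}(t)$. ∎

## C. Proofs of Theorems 1 and 2

### C.1. Reduction and main estimate

Fix $\pi$. For a solution $(K',L',\pi')$, put
$$A_j=K_j'^{-1}K_j,\quad B_j=L_j'^{-1}L_j,\quad A=\bigotimes_jA_j,\quad B=\bigotimes_jB_j,\quad C=AD_\pi B^{-1}.$$
Let $\mathcal A$ be the set of all pairs of Kronecker products whose factors have the following properties.

* Every factor is invertible with unit column sums.
* No factor is a nonidentity permutation matrix.
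* Every $2\times2$ factor has positive determinant.
* A factor corresponding to a known matrix is $I$, and $A_j=B_j$ if $K_j=L_j$ is imposed.

By A3, $(A,B)\in\mathcal A$. Note that a monomial factor must equal $I$, since its column sums are one.

The equation $G'P=Q$ becomes
$$AD_\pi T=D_{\pi'}BT, \tag{C.1}$$
with both sides positive. If $C$ is diagonal, then (C.1) forces $C=D_{\pi'}$, which is equivalent to $G'=G$.

It therefore suffices to show that the following set $\mathcal N$ is null. It consists of all $T>0$ for which some $(A,B)\in\mathcal A$ has nondiagonal $C$ and
$$AD_\pi T>0,\qquad BT>0,\qquad \varphi_{C,g}(BT)=0\quad\text{for all }g\in W. \tag{C.2}$$
The set $\mathcal N$ does not depend on the values of $K$ and $L$. It is semialgebraic because $W$ has a basis of integer vectors.

For a given $j$, define the $k_j\times k_j$ matrices $C_z=A_jD_{\pi(\cdot,z)}B_j^{-1}$. Write $A_{-j}$ and $B_{-j}$ for the products of the other factors. Then
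$$C=(I\otimes A_{-j})\Big(\bigoplus_zC_z\Big)(I\otimes B_{-j})^{-1}. \tag{C.3}$$
In particular, the block of $C$ with rows $x_j=\alpha$ and columns $x_j=\beta$ has rank
$$\#\{z:C_z(\alpha,\beta)\ne0\}. \tag{C.4}$$

**Lemma 4.** Suppose that $\nu>e$ and $\mathcal N$ is not null. Then there are $(A,B)\in\mathcal A$ with nondiagonal $C$, a vector $t>0$ with $Ct>0$, and a set $\Omega\subseteq\mathcal X$ with the properties below. Here $\rho$ is the largest fraction of mixed rows in any factor of $A$ or $B$, and $s=\rho e$.

(i) The space $W_*=\{g\in W:\nabla\varphi_{C,g}(t)=0\}$ has codimension at most $s$ in $W$.

(ii) $|\Omega^c|\le ms/\nu$.

(iii) For every $j$ and $\alpha$,
$$\#\{z:\text{row }\alpha\text{ of }C_z\text{ is mixed}\}\le4s+|\Omega^c\cap\{x_j=\alpha\}|.$$
The same bound holds for $C_z^{-1}$.

*Proof.* On an open subset of $\mathcal N$, choose a smooth selection $T\mapsto(A(T),B(T))$ that satisfies (C.2) with $C$ nondiagonal. Shrink the subset so that each factor has a constant pattern of zeros.

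A factor with $a$ mixed rows has at most $ak_j+k_j-a$ nonzero entries. These obey $k_j$ independent column-sum constraints, leaving at most $a(k_j-1)$ free parameters. The selection therefore takes values in a family with at most $s$ parameters.

For each $T$, let $W_T$ consist of those $g\in W$ with $\nabla\varphi_{C,g}(BT)=0$, where $(A,B)$ is held at its selected value. Differentiate the identity in (C.2) along the selection. By the chain rule, the partial gradients with respect to $T$, for all $g\in W$, lie in the row space of the derivative of the selection. That space has dimension at most $s$. Hence $W_T$ has codimension at most $s$, which gives (i) at every selected point.

Shrink the open set again so that $\dim W_T$ is constant. Fix $T_0$, and choose $g_0\in W_{T_0}$ whose support contains the support of every element of $W_{T_0}$. By Lemma 2, $g_0$ has at most $ms/\nu$ zeros.

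Let $W'$ be a complement of $W_{T_0}$ in $W$. For $T$ near $T_0$, the intersection $W_T\cap(g_0+W')$ is a single point $g(T)$. It depends smoothly on $T$, and its support contains that of $g_0$. The map $T\mapsto(A(T),B(T),g(T))$ has rank at most $2s$. Near a point $T_1$ of locally constant rank, its level set is a manifold of codimension at most $2s$.

Fix the values $(A,B,g)$ at $T_1$. Put $t=BT_1$, and let $\Omega$ be the support of $g$. Then (i) and (ii) hold. Moreover, $\nabla\varphi_{C,g}$ vanishes on the image of the level set under $B$, so Lemma 3 applies with $r\le2s$.

For (iii), take $Z=Z_j\otimes I$ with $Z_j=\operatorname{diag}(1,\dots,k_j)$. By (C.3),
$$X=CZC^{-1}=(I\otimes A_{-j})\Big(\bigoplus_zC_zZ_jC_z^{-1}\Big)(I\otimes A_{-j})^{-1}.$$
Consider the block of $X$ with rows $x_j=\alpha$ and columns $x_j\ne\alpha$. Its rank is the number of $z$ for which row $\alpha$ of $C_zZ_jC_z^{-1}$ has a nonzero off-diagonal entry. There is no such entry exactly when row $\alpha$ of $C_z$ is a left eigenvector of $Z_j$, that is, when this row is not mixed.

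Now take $U=\Omega\cap\{x_j=\alpha\}$. By Lemma 3, the rows of the block indexed by $U$ have rank at most $4s$. Restoring the other rows adds at most $|\Omega^c\cap\{x_j=\alpha\}|$ to the rank. This proves (iii) for $C_z$. The same argument with $X=C^{-1}ZC$ proves it for $C_z^{-1}$. ∎

**Lemma 5.** Let $(A,B)\in\mathcal A$, and let $\pi$ be regular for a model in which $j$ interacts with another covariate. If more than half of the matrices $C_z$ are monomial, then $A_j=B_j=I$.

*Proof.* Let $l$ interact with $j$. Any given value of $z_l$ occurs for at most half of the $z$. There are therefore monomial matrices $C_z$ and $C_{z'}$ with $z_l\ne z_l'$. The matrix
$$C_zC_{z'}^{-1}=A_jD_{\pi(\cdot,z)/\pi(\cdot,z')}A_j^{-1}$$
is monomial, and by (2.1.3) its eigenvalues are positive and distinct.

A cycle of length $n\ge2$ in a monomial matrix contributes all the $n$th roots of a nonzero number as eigenvalues. The displayed matrix has no such cycle, so it is diagonal. Its eigenvectors, which include the columns of $A_j$, are multiples of coordinate vectors. Thus $A_j$ is monomial and equals $I$. Then $B_j=C_z^{-1}D_{\pi(\cdot,z)}$ is monomial and also equals $I$. ∎

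### C.2. Proof of Theorem 2

Suppose that $\mathcal N$ is not null, and apply Lemma 4. Summing (iii) over $\alpha$ shows that, for each $j$, the number of nonmonomial $C_z$ is at most
$$4ek_j+\frac{me}{\nu}<\frac{m}{2k_j},$$
where the inequality follows from (2.3.4). By Lemma 5, $A_j=B_j=I$ for every covariate that interacts with another in $\mathcal L_0$.

Each remaining covariate enters $\pi$ through a separate factor $\pi_j(x_j)$. For such $j$, every $C_z$ is proportional to $M_j=A_jD_{\pi_j}B_j^{-1}$, so $M_j$ is monomial. Consequently $C$ is the Kronecker product of the $M_j$ and a diagonal matrix. It acts as
$$(Ct)(x)=\lambda(x)\,t(\sigma x),$$
where $\sigma=(\sigma_1,\dots,\sigma_J)$ permutes the categories of each covariate.

Since $C$ maps a positive vector to a positive vector, $\lambda>0$. The nonzero entries of each $M_j$ therefore have a common sign. If $k_j=2$, the inequality $\det M_j>0$ forces $M_j$ to be diagonal. As $C$ is not diagonal, some $j$ with $k_j\ge3$ has $\sigma_j$ different from the identity.

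We now have
$$\varphi_{C,g}(t)=\text{constant}+\sum_x\{g(\sigma^{-1}x)-g(x)\}\log t(x).$$
Thus every $g\in W_*$ satisfies $g\circ\sigma=g$.

Decompose $W$ in coordinate $j$ as $(\mathbf 1\otimes W_0)\oplus(\mathbf 1^\perp\otimes W_1)$. Hierarchy gives $W_0\subseteq W_1$, so $\dim W_1\ge\nu/k_j>e$. Choose $\alpha$ with $\sigma_j\alpha\ne\alpha$, and choose $\beta\notin\{\alpha,\sigma_j\alpha\}$.

Every element of $(1_\alpha-1_\beta)\otimes W_1$ vanishes on $\{x_j=\sigma_j\alpha\}$. If it is invariant under $\sigma$, it also vanishes on $\{x_j=\alpha\}$, and hence is zero. This subspace of $W$ has dimension greater than $e$ and meets $W_*$ only at zero, contradicting Lemma 4(i). ∎

### C.3. Proof of Theorem 1(a)

First suppose that some pair $j,l$ does not interact. Then every set containing both is omitted, so
$$\nu\ge m(1-1/k_j)(1-1/k_l)\ge m/4. \tag{C.5}$$
By (2.3.3), $m(1-2ke/\nu)\ge m-8ke>8k^2e$. The proof of Theorem 2, with $\mathcal L_0=\mathcal L$, shows that $\mathcal N$ is null.

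Now suppose that all pairs interact and that $\mathcal N$ is not null. Apply Lemma 4. If $\rho=0$, every factor equals $I$ and $C$ is diagonal. Hence $\rho>0$.

Suppose that $A_j$ attains $\rho$. If it is attained by $B_j$, use $C_z^{-1}$ in the same argument. Let $\alpha$ be a mixed row of $A_j$, with nonzero entries in positions $\beta$ and $\beta'$. If row $\alpha$ of $C_z$ is not mixed, then row $\alpha$ of $A_jD_{\pi(\cdot,z)}$ is proportional to some row of $B_j$. Each of the $k_j$ possible rows determines $\pi(\beta,z)/\pi(\beta',z)$, and by (2.1.3) this ratio determines $z$. Row $\alpha$ of $C_z$ is therefore mixed for at least $m/k_j-k_j$ values of $z$.

Sum Lemma 4(iii) over the $\rho k_j$ mixed rows of $A_j$, and use (ii):
$$\rho k_j\left(\frac m{k_j}-k_j\right)\le4\rho k_js+\frac{m\rho e}{\nu}.$$
Dividing by $\rho$ and using $s\le e$ gives $m(1-e/\nu)\le4ke+k^2$. This contradicts (2.3.3).

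Thus $\mathcal N$ is null in both cases. For $T\notin\mathcal N$, every solution has diagonal $C$. By (C.4), all $C_z$ are then diagonal. Lemma 5 gives $K_j'=K_j$ and $L_j'=L_j$ for every interacting covariate. ∎

### C.4. Proof of Theorem 1(b)

Since $\nu<e<m/4$, (C.5) shows that all pairs interact. Consider the open set of parameters on which $T>0$, $\pi<1$, and the unknown matrices have positive entries and satisfy A3. Its dimension is $2m-\nu+e$, which exceeds $2m$.

The map from these parameters to $(P,Q)\in\mathbb R^{2m}$ is analytic, so its rank is locally constant at almost every point. Through such a point there is a smooth curve with nonzero velocity along which $(P,Q)$ is constant. The total $\mathbf 1^\top T=\mathbf 1^\top Q$ is constant along it too.

Put $S=\pi T$. In the notation of C.1, the curve has $T'=BT$ and $\pi'=(AS)/(BT)$, and starts from $A=B=I$. The derivatives $\dot A_j,\dot B_j$ at the starting point are not all zero, because they determine its velocity.

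For prevalences $\eta=Y/T\in(0,1)^m$, define $\eta'=A(\eta S)/(AS)$. Near the starting point, $\eta'\in(0,1)^m$ and $P^y$ is unchanged. Differentiating $\mu'=\eta'^\top T'$ gives
$$\dot\mu=\eta^\top\Gamma T,\qquad \Gamma=\dot B-D_\pi^{-1}\dot AD_\pi+D_{\pi\cdot\dot A^\top(1/\pi)}.$$

The columns of $\dot A_j$ and $\dot B_j$ sum to zero. For some $j$, one of these matrices therefore has a nonzero off-diagonal entry, say at $(\alpha,\beta)$. The block of $\Gamma$ with rows $x_j=\alpha$ and columns $x_j=\beta$ is diagonal in $z$, with entries
$$\dot B_j(\alpha,\beta)-\dot A_j(\alpha,\beta)\frac{\pi(\beta,z)}{\pi(\alpha,z)}.$$
For regular $\pi$, at most one of these entries vanishes. Hence $\operatorname{rank}\Gamma\ge m/k-1>e$.

For fixed $\pi$, the matrices $\Gamma$ depend linearly on $e$ parameters. By Lemma 1, almost every $T$ has $\Gamma T\ne0$ for every nonzero choice of the derivatives. Then $\dot\mu\ne0$ for almost every $\eta$, and the values of $\mu'$ contain an interval. ∎

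### C.5. Proof of the Corollary

For (i), $e=4J$ and $8k(k+1)e=192J$. If $h\le J-3$, then $\nu\ge1+J+\binom J2$. For $J\ge13$ this gives $1-e/\nu\ge10/23$, and $(10/23)2^J>192J$. Theorem 1(a) applies. If $h\ge J-2$, then $\nu\le J+1<e$, and Theorem 1(b) applies.

For (ii), every unsaturated model lies in the model that omits only the $J$-way interaction. That model has $\nu=(k-1)^J$, so
$$\frac{2ke}{\nu}=\frac{4Jk^2}{(k-1)^{J-1}}\le\frac{45}{64}\qquad(k\ge3,\ J\ge10).$$
In this range $(19/64)k^J>16Jk^4>8k^2e$, so Theorem 2 applies. The saturated model has $\nu=0$ and $m>16Jk^4>8k(k+1)e$, so Theorem 1(b) applies. ∎

## D. Proof of Theorem 3

(a) Each $k_j\times k_j$ minor of the array $\pi(\alpha,z)$ is analytic in the model coefficients. On the main-effects submodel, $\pi(\alpha,z)=1/(1+a_\alpha c_z)$. The minor is then a rescaled Cauchy determinant, which is nonzero when the $a_\alpha$ are distinct and the $c_z$ are distinct. Thus all these minors are nonzero for almost every $\pi$. Fix such a $\pi$.

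By (C.1), a solution satisfies $(C-D_{\pi'})BT=0$. The matrix in this equation depends on $\dim\mathcal L+e$ parameters. By Lemma 1, for almost every $T$ all solutions have
$$\operatorname{rank}(C-D_{\pi'})\le\dim\mathcal L+e\le m/k_j-k_j\quad\text{for every }j.$$
For $\alpha\ne\beta$, (C.4) shows that $C_z(\alpha,\beta)$ vanishes for at least $k_j$ values of $z$. This entry is a fixed linear function of $\pi(\cdot,z)$, and any $k_j$ of those vectors form a basis. It therefore vanishes for all $z$. As this holds for every $j$, the matrix $C$ is diagonal and $G'=G$.

(b) Under the main-effects model, $R=G'G^{-1}$ is a Kronecker product of invertible matrices $R_j$. Such products form a manifold of dimension $r=1+\sum_j(k_j^2-1)$. The marginal equations are $H_2(R-I)Q=0$.

Suppose that some $R_j^\top\mathbf 1$ is not constant. For a nonzero function $f$ of the other covariates,
$$(R^\top-I)(\mathbf 1\otimes f)=R_j^\top\mathbf 1\otimes R_{-j}^\top f-\mathbf 1\otimes f\ne0.$$
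The row space of $H_2$ contains a $q_j$-dimensional space of functions $\mathbf 1\otimes f$. Hence $\operatorname{rank}\{H_2(R-I)\}\ge q_j>r$. Lemma 1 excludes all such $R$ for almost every $Q=LT$.

It follows that every $R_j^\top\mathbf 1$ is constant, so $R^\top\mathbf 1=c\mathbf 1$ for some scalar $c$. Equality of the table totals gives $c=1$. Therefore $G'^\top\mathbf 1=G^\top R^\top\mathbf 1=w$. ∎

## E. Proof of Theorem 4

We first show that the fitted weights are smooth functions of the data, even when $\theta$ is not identified. Let $\theta$ consist of the free matrix entries and the exponentiated coefficients of $\log\pi$ in a basis of indicator functions. Then
$$\Psi(\theta,P)=(P,HG_\theta P)$$
is a rational map on the open semialgebraic set allowed in Step 2. Let $m+r$ be its maximal rank. Its image $\mathcal M$ is semialgebraic of dimension $m+r$.

Discard three sets of points $(\theta,P)$:

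1. the points where $\Psi$ has smaller rank;
2. the closure of the set where $\Psi(\theta,P)$ does not determine $w_\theta$;
3. the points near whose image $\mathcal M$ is not a smooth manifold of dimension $m+r$.

The first set is null because the minors of the derivative are rational functions. The second is null by Theorems 1–3, Fubini's theorem and semialgebraicity. The third is null by the constant rank theorem, since its image has dimension less than $m+r$. All three sets are invariant under rescaling $P$. Almost every true parameter value therefore gives a remaining point $(\theta_0,P_0)$.

Restrict $\theta$ to the affine space through $\theta_0$ that is orthogonal to the kernel of $\partial(HG_\theta P_0)/\partial\theta^\top$ at $\theta_0$. The restricted map $\Psi$ is an immersion of dimension $m+r$. It thus parametrizes a neighborhood of $\Psi(\theta_0,P_0)$ in $\mathcal M$.

Let $(P,q)$ be close to $\Psi(\theta_0,P_0)$. Any candidate $\theta$ that fits $(P,q)$ at least as well as $\theta_0$ has its image in this neighborhood. It has the same image, and hence the same weights, as a nearby point of the affine space. On that space the least squares criterion has a positive definite Hessian near $\theta_0$. A global minimizer therefore exists, and by the implicit function theorem its weights are a unique smooth function $w(P,q)$.

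By scale invariance, we may divide $\hat P$ and $\hat P^y$ by $f_N$. They then differ from their expectations by $O_p(n_c^{-1/2})$. At the expected tables the fitted weights are exactly $w$ for large $N$, and (2.5.1) equals $\mu$. The least squares equations give
$$\hat w-w=\frac{\partial w_\theta}{\partial\theta^\top}\left\{\frac{\partial(HG_\theta P_0)}{\partial\theta^\top}\right\}^{+}(H\hat Q-HG\hat P)+o_p\big(n_c^{-1/2}+n_p^{-1/2}\big).$$
Substituting this expansion in (2.5.1) and using C3 yields
$$\hat\mu-\mu=\frac1{Nf_N}\sum_{i=1}^N\{\delta_i\ell_i-E(\delta_i\ell_i)\}+\boldsymbol b^\top(H\hat Q-HLT_N)+o_p(V^{1/2}). \tag{E.1}$$

The two leading terms are independent, and $\boldsymbol b$ is bounded. The first term has independent summands whose fourth moments total $O(n_c^{-3})=o(V^2)$. Lyapunov's theorem and C2 give the stated normal limit and rate.

Finally, the derivatives in (2.5.3) are continuous functions of the sample tables. By C1, C2 and Chebyshev's inequality,
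$$\hat V=(Nf_N)^{-2}\sum_{i=1}^NE(\delta_i\ell_i^2)+n_p^{-1}\boldsymbol b^\top\Sigma_p\boldsymbol b+o_p(V).$$
The leading expression exceeds $V$ by
$$(Nf_N)^{-2}\sum_{i=1}^N\{E(\delta_i\ell_i)\}^2=O(N^{-1}).$$
This difference is nonnegative, and it is $o(V)$ when $f_N\to0$. ∎
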